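# On the onset of limit cycles in nearly symmetric neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit cycles are the simplest way for a recurrent network to store a temporal pattern. With symmetric couplings and parallel updates, no cycle is longer than two. We ask how much asymmetry $\epsilon$ is needed before a typical fully connected network of $N$ binary neurons, with Gaussian couplings and no self-couplings, has a cycle of a fixed length $L\ge3$.

For every even $L\ge4$, the threshold is of order $N^{-2}$. For $L=3,5,7$ it is of order $N^{-3/2}$, and for larger odd $L$ we place it between $N^{-2+4/(L+1)}$ and $N^{-3/2}$. If $\epsilon\gg N^{-2}$ (even $L$) or $\epsilon\gg N^{-3/2}$ (odd $L$), and $\epsilon$ has a limit below 1, a typical sample has at least $e^{N(\Sigma_1-o(1))}$ cycles of length $L$, where $\Sigma_1$ is the complexity of fixed points. For $L=3,4$ we also find the limiting probability of a cycle throughout the critical window.

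## 1. Introduction

In attractor models of memory, what a network can store is decided by its connectivity [1]. Reciprocal connections impose a severe restriction: Goles and Olivos proved that a symmetric threshold network, updated in parallel, has only fixed points and cycles of length two [2]. Since exact symmetry is an idealization, it is natural to ask how robust this restriction is.

We consider neurons $\sigma_i\in\{-1,1\}$, $i=1,\dots,N$, evolving by

$$\sigma_i(t+1)=\operatorname{sgn}H_i(t),\qquad H_i(t)=\sum_jJ_{ij}\sigma_j(t).\tag{1}$$

Following Hwang, Folli, Lanza, Parisi, Ruocco and Zamponi [3], we take

$$J_{ij}=\Big(1-\frac\epsilon2\Big)S_{ij}+\frac\epsilon2A_{ij}.$$

Here $S$ is symmetric, $A$ is antisymmetric, both diagonals vanish, and the entries above the diagonals are independent standard Gaussians. The correlation of $J_{ij}$ and $J_{ji}$ is $\eta=(1-\epsilon)/(1-\epsilon+\epsilon^2/2)$. We write $n_L$ for the number of cycles of exact length $L$ in one sample.

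The mean number of fixed points was computed by Tanaka and Edwards for $\eta=1$ [4], and by Gutfreund, Reger and Young for asymmetric couplings [5]. For $\eta>0$ it grows at the exponential rate

$$\Sigma_1=\max_s\Big[\log 2\Phi(s)-\frac{s^2}{2\eta}\Big]>0,$$

where $\Phi$ and $\phi$ denote the standard Gaussian distribution function and density. At $\epsilon=0$, $\Sigma_1=0.1992\ldots$. Ref. [3] extends this calculation to the mean of $n_L$ at fixed $\epsilon$ by a saddle point method. In diluted networks, a pair of dominant reciprocal couplings of opposite signs forces the period to be a multiple of four [6]. Long cycles can also be obtained by designing the couplings [7, 8]. These results do not say when a cycle first appears in a typical fully connected sample.

In this paper we study that question. Throughout, $\epsilon=\epsilon(N)\in(0,1)$ converges to a limit smaller than 1, and $\Sigma_1$ is evaluated at that limit. "With high probability" (whp) means with probability tending to one, and $f\ll g$ means $f/g\to0$.

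**Theorem 1.** *Fix $L\ge3$ and $\zeta>0$.*

*(a) Let $L$ be even. If $\epsilon\ll N^{-2}$, then $n_L=0$ whp. If $\epsilon\gg N^{-2}$, then $n_L\ge e^{N(\Sigma_1-\zeta)}$ whp.*

*(b) Let $L$ be odd. If $\epsilon\ll\min\{N^{-3/2},N^{-2+4/(L+1)}\}$, then $n_L=0$ whp. If $\epsilon\gg N^{-3/2}$, then $n_L\ge e^{N(\Sigma_1-\zeta)}$ whp.*

*(c) If $L$ is odd and $N^{-3/2}\ll\epsilon\ll1$, then $N^{-1}\log n_L\to0.1992\ldots$ in probability.*

The two scales in (b) coincide for $L=3,5,7$. For odd $L\ge9$ we do not close the gap between them.

Call a pair of neurons *antagonistic* if $J_{ij}J_{ji}<0$.

**Theorem 2.** *Fix $c>0$.*

*(a) If $\epsilon=cN^{-2}$, then*

$$\boxed{\;\mathbb P(n_4>0)\to1-e^{-c/(2\pi)}.\;}$$

*Moreover, for fixed $0<\zeta<\Sigma_1$, whp the following are equivalent: there is an antagonistic pair; there is a cycle of length between $3$ and $\frac14\log_2N$; $n_4\ge e^{N(\Sigma_1-\zeta)}$.*

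*(b) If $\epsilon=cN^{-3/2}$, then*

$$\boxed{\;\mathbb P(n_3>0)\to1-\exp\Big(-\frac{3+\sqrt3}{12\pi}\,c^2\Big).\;}$$

Thus a single sign mismatch among all the couplings releases exponentially many new attractors.

Our absence proofs localize the summation argument of [2]. They combine it with a rank estimate of the kind used in the smoothed analysis of local search [9, 10]. Our constructions need many fixed points with large stability margins. For these we follow the second moment approach of [11, 12, 13], and take from [13] the idea of boosting its success probability by isoperimetry. The overlap inequalities in [12, 13] are checked numerically, so we prove the one we need.

Section 2 develops the tools, Section 3 proves the theorems, and Section 4 discusses their consequences. Three technical proofs are given in the appendices.

## 2. Methods

Rescaling $J$ does not affect (1), so from now on

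$$J=S+\delta A,\qquad \delta=\epsilon/(2-\epsilon)\in[\epsilon/2,\epsilon].$$

Almost surely, no local field vanishes in any configuration.

### 2.1 Energy balance along a cycle

Let $\sigma(t)$, $t\in\mathbb Z_L$, be a cycle of length $L\ge3$. Define

$$d_i(t)=\tfrac12[\sigma_i(t+1)-\sigma_i(t-1)],\qquad T_i=\{t:d_i(t)\ne0\}.$$

Neuron $i$ is *active* if $T_i\neq\emptyset$. Since $L\ge3$, some neuron is active. If $L$ is odd, inactive neurons are constant along the cycle.

Put $\Omega_{ij}=\sum_td_i(t)\sigma_j(t)$. Summation by parts shows that this integer matrix is antisymmetric. Its rank is at most $L$, and $|\Omega_{ij}|\le L$. For $t\in T_i$ we have $d_i(t)=\operatorname{sgn}H_i(t)$, so

$$D_i:=\sum_jJ_{ij}\Omega_{ij}=\sum_{t\in T_i}|H_i(t)|.\tag{2}$$

Join two active neurons when $\Omega_{ij}\neq0$, and call the connected components *clusters*. Active neurons have $D_i>0$, so each cluster has at least two elements. A cluster with exactly two elements is an antagonistic pair, by (2) and antisymmetry. Summing (2) over a cluster $C$ cancels $S$:

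$$\sum_{i\in C}D_i=\delta\Delta,\qquad\Delta=\sum_{i,j\in C}A_{ij}\Omega_{ij}.\tag{3}$$

**Lemma 3.** *Suppose $r=6L2^LN\epsilon\le\frac12$. For $k\ge2$, the probability that some $L$-cycle has a cluster of size at least $k$ is at most $6\cdot2^LN\,r^{k-1}$.*

*Proof.* Fix a set $C$ of size $k$ and the histories of its neurons. There are at most $(e2^LN/k)^k$ choices. They determine $\Omega$ on $C$, and we may assume that the resulting graph is connected. Set $D_i=\sum_{j\in C}J_{ij}\Omega_{ij}$ and condition on $A$.

The coefficient of $S_{ij}$ in $\sum_ic_iD_i$ is $(c_i-c_j)\Omega_{ij}$. By connectedness, any $k-1$ of the $D_i$ have linearly independent coefficient vectors. Their covariance determinant is a positive integer, so their joint density is at most 1.

If all $D_i$ are positive, (3) confines these $k-1$ variables to a simplex of volume $(\delta|\Delta|)^{k-1}/(k-1)!$. The Gaussian variable $\Delta$ has standard deviation at most $2Lk$, and $\mathbb E|g|^n\le n!$ for a standard Gaussian $g$. Each choice therefore has probability at most $(2Lk\delta)^{k-1}$. Size $k$ contributes at most $e2^LNr^{k-1}$, and we sum over sizes. ∎

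### 2.2 An obstruction for odd lengths

Antagonistic pairs will suffice to build every even length. For odd lengths there is a deterministic obstruction, proved in Appendix A. It uses the absence of self-couplings.

**Lemma 4.** *Let $L\ge3$ be odd, and partition the active neurons of an $L$-cycle into pairs $\{i,i'\}$. Then there are an active neuron $i$, times $s,t\in T_i$ and a neuron $j\notin\{i,i'\}$ such that $\sigma_j(s)\ne\sigma_j(t)$.*

### 2.3 From a small motif to exponentially many cycles

Call a configuration $y$ *robust* if $y_i(Jy)_i\ge N^{1/4}$ for all $i$. The next lemma is proved in Appendices B and C.

**Lemma 5.** *For every $\zeta>0$, whp there are at least $e^{N(\Sigma_1-\zeta)}$ robust configurations. For every $q>0$ there is $c>0$ such that whp at most $e^{N(2\Sigma_1-c)}$ pairs of them satisfy $|y\cdot y'|>qN$.*

Fix $k$ and $\beta>0$. For a set $I$ of $k$ neurons, call the submatrix $J_I$ an *$L$-motif* if there is $\theta\in[-N^{1/4},N^{1/4}]^I$ such that

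$$x\mapsto\operatorname{sgn}(J_Ix+\theta)$$

has an $L$-cycle along which all fields have modulus greater than $N^{-\beta}$. The rest of the network can always supply the external field $\theta$.

**Lemma 6.** *Fix $\zeta>0$. Conditionally on $J_I$, and uniformly over all $L$-motifs, $n_L\ge e^{N(\Sigma_1-\zeta)}$ whp.*

*Proof.* Let $O$ be the complement of $I$, and $\mathcal Y$ the set of robust configurations of $J_O$. Call $y\in\mathcal Y$ *tuned* if $\|J_{IO}y-\theta\|_\infty\le N^{-\beta}$.

Whp all entries of $J_{OI}$ are at most $\log N$ in modulus. The neurons in $I$ then cannot disturb any $y\in\mathcal Y$, so each tuned $y$ gives a different $L$-cycle.

The entries of $J_{IO}$ are independent Gaussians, independent of $J_I$ and $J_O$. The coordinates of $J_{IO}y$ have a common variance $v\asymp N$. Since $\theta=o(\sqrt N)$, every $y$ is tuned with the same probability

$$p=(1+o(1))(2N^{-\beta})^k(2\pi v)^{-k/2}.$$

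Bounding the joint density by its maximum, two configurations with overlap at most $q$ in modulus are both tuned with probability at most $(1+o(1))(1-q^2)^{-k/2}p^2$. By Lemma 5, whp the other pairs form an exponentially small fraction of $\mathcal Y^2$, whereas $1/p$ is polynomial in $N$.

For such $J_O$, the number $X$ of tuned configurations therefore satisfies

$$\mathbb EX^2/(\mathbb EX)^2\le(1-q^2)^{-k/2}+o(1).$$

As $q$ is arbitrary, Chebyshev's inequality gives $X\ge p|\mathcal Y|/2$ whp. ∎

## 3. Results

### 3.1 Construction of limit cycles of arbitrary length

We first prove the lower bounds on $n_L$ in Theorem 1. The probabilities below follow from the joint density of $(J_{ij},J_{ji})$, which at $(u,v)$ equals

$$\frac1{2\delta}\,\phi\Big(\frac{u+v}2\Big)\phi\Big(\frac{u-v}{2\delta}\Big).$$

**Length four.** Suppose that

$$J_{ba}\in[\delta/2,\delta],\qquad J_{ab}\in[-\delta,-\delta/2].\tag{4}$$

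With $\theta=0$, neuron $b$ copies $a$ and neuron $a$ copies $-b$. This is a 4-cycle. The probability of (4) is of order $\delta$.

**Length three.** Suppose that $u=J_{12}\in[1,2]$ and

$$J_{23},J_{31}\in[u,u+\delta],\qquad J_{21},J_{32},J_{13}\in[u+2\delta,u+3\delta].\tag{5}$$

With $\theta=0$ we obtain the cycle $(+,-,-)\to(-,+,-)\to(-,-,+)$, whose fields have modulus at least $\delta$. The probability of (5) is of order $\delta^2$. It remains $O(\delta^2)$ given the two couplings on any one edge.

**From $L$ to $L+2$.** Take a motif on $I$ whose fields along the cycle are bounded by $K\ge1$, and choose a step $x\to y$ of that cycle. Add two neurons $a,b$ satisfying (4), and require

$$x_jJ_{aj},\ x_jJ_{ja},\ y_jJ_{bj},\ y_jJ_{jb}\in[K,K+1]\qquad(j\in I).\tag{6}$$

The probability of (6) is bounded below, uniformly in $\delta$. Replace $\theta_j$ by $\theta_j+J_{ja}+J_{jb}$, and set

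$$\theta_a=-\sum_{j\in I}J_{aj}x_j,\qquad\theta_b=-\sum_{j\in I}J_{bj}y_j.$$

The enlarged network behaves as follows.

- Neuron $a$ becomes $+1$ exactly when the old neurons are at $x$ and $\sigma_b=-1$.
- Neuron $b$ becomes $+1$ exactly when the old neurons are at $y$ and $\sigma_a=+1$.
- When $\sigma_a=\sigma_b=-1$, the old fields are unchanged. Along the old cycle, raising only $a$ sends the old neurons to $x$, and raising only $b$ sends them to $y$.

The step $x\to y$ is therefore replaced by

$$(x,-,-)\to(y,+,-)\to(x,-,+)\to(y,-,-),$$

and the other steps are unchanged. All fields have modulus at least $\delta/2$, and both the fields and $\theta$ remain bounded.

Iterating gives a fixed design on $k$ neurons. It has $L/2-1$ pairs for even $L$, and one triangle and $(L-3)/2$ pairs for odd $L$. For $\epsilon\gg N^{-2}$, every realization is an $L$-motif with $\beta=3$.

**The design occurs.** Take $k$ disjoint groups of $\lfloor N/k\rfloor$ neurons, one for each role. Let $X$ count the tuples that realize the design.

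For a set $R$ of roles, let $e(R)$ be the number of the design's pairs contained in $R$, plus 2 if $R$ contains the triangle. Conditions on disjoint sets of edges are independent. Hence two tuples that coincide exactly on $R$ have joint probability $O(\delta^{-e(R)})$ times the product of their probabilities. This includes the case of one shared triangle edge, by the remark after (5). Thus

$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}=O\Big(\sum_{R\neq\emptyset}N^{-|R|}\delta^{-e(R)}\Big).$$

This tends to zero if $N^2\delta\to\infty$ and, for odd $L$, $N^3\delta^2\to\infty$. In that case $X\ge\mathbb EX/2$ whp.

Let $\mathcal B$ be the event $n_L<e^{N(\Sigma_1-\zeta)}$. Lemma 6 gives $\mathbb E[X1_{\mathcal B}]=o(\mathbb EX)$, so $\mathbb P(\mathcal B)\to0$.

### 3.2 Absence of limit cycles

Lemma 3 with $k=2$ gives $\mathbb P(n_L>0)=O(N^2\epsilon)$. This completes Theorem 1(a).

Now let $L$ be odd and $\epsilon\ll N^{-3/2}$. Outside an event of probability $O(N^3\epsilon^2)$, every cluster of every $L$-cycle is an antagonistic pair. If a cycle has $m$ such pairs, then $\Omega$ has rank $2m$, so $m\le(L-1)/2$. Each pair satisfies $|S_{ii'}|<\delta|A_{ii'}|$.

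Take $i,j,s,t$ from Lemma 4. Inactive neurons are constant, so (2) gives

$$\Big|\sum_{l\text{ active}}J_{il}[\sigma_l(s)-\sigma_l(t)]\Big|\le D_i\le2L\delta|A_{ii'}|.$$

The sum contains $S_{ij}$ with coefficient $\pm2$, and this variable belongs to none of the pairs. Given $A$, we integrate first over $S_{ij}$ and then over the $m$ pair variables. Averaging over $A$ shows that these conditions have probability $O(\epsilon^{m+1})$.

There are $O(N^{2m})$ choices of neurons and histories. Therefore

$$\mathbb P(n_L>0)=O\Big(N^3\epsilon^2+\sum_{m=2}^{(L-1)/2}N^{2m}\epsilon^{m+1}\Big).$$

Since $2m/(m+1)\le2-4/(L+1)$, this completes Theorem 1(b).

### 3.3 Complexity of odd limit cycles close to $\epsilon=0$

For Theorem 1(c), only the upper bound remains. Whp $\|A\|\le3\sqrt N$, and then every $L$-cycle satisfies

$$\sum_iD_i=\delta\sum_td(t)^{\mathsf T}A\sigma(t)\le3\delta LN^{3/2}.$$

Fix a small $\rho>0$, and choose $\tau>0$ with $4\tau^\rho<1$. For each $\sigma$, the covariance of $J\sigma$ is at least $N-2$ times the identity. So any $m$ given fields all lie in $[-\tau\sqrt N,\tau\sqrt N]$ with probability at most $\tau^m$. By a union bound, whp no configuration has $\rho N$ such fields.

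By (2), every $L$-cycle then has at most $L\rho N+3\delta LN/\tau$ active neurons. For large $N$ this is at most $M=\lceil2L\rho N\rceil$. Since $L$ is odd, the configurations of the cycle satisfy $\sigma_i(J\sigma)_i>0$ outside a set of size $M$.

Up to a common factor, the variables $\sigma_i(J\sigma)_i$ are distributed as $g_i+s$. Here the $g_i$ are independent standard Gaussians, and $s$ is an independent centred Gaussian of variance $\eta/(N-1-\eta)$. The mean number of such configurations is thus at most

$$2^N\binom NM\,\mathbb E\,\Phi(s)^{N-M}.$$

By Laplace's method, its exponential rate tends to $\Sigma_1$ as $\rho\to0$. Markov's inequality finishes the proof.

### 3.4 The critical window for $L=4$

Let $\epsilon=cN^{-2}$. The number of antagonistic pairs is binomial, with mean

$$\binom N2\frac2\pi\arctan\delta\to\frac c{2\pi}.$$

By Lemma 3, an $L$-cycle with a cluster of size at least three exists with probability $O(L^28^L/N)$. The sum over $L\le\frac14\log_2N$ tends to zero. So whp a cycle of length between 3 and $\frac14\log_2N$ requires an antagonistic pair.

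Conversely, whp all off-diagonal couplings exceed $N^{-3}$ in modulus. Every antagonistic pair is then a 4-motif with $\theta=0$. The mean number of these pairs is bounded. By Lemma 6 and a union bound, the probability that one exists while $n_4<e^{N(\Sigma_1-\zeta)}$ tends to zero. This proves Theorem 2(a).

### 3.5 The critical window for $L=3$

Let $\epsilon=cN^{-3/2}$. Each cluster contributes at least 2 to the rank of $\Omega$, so a 3-cycle has a single cluster. Lemma 4 excludes size two, and Lemma 3 whp excludes sizes above three.

Consider a triple of active neurons. After changing signs, each is $+1$ at exactly one of the three times. A suitable $\theta_i$ exists exactly when the field on $i$ is strictly largest at the preceding time. We describe a state by its set of positive neurons. Up to labels, there are two types of cycle.

**Type I:** $\{1\}\to\{2\}\to\{3\}$. The conditions, with indices modulo 3, are

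$$J_{i,i-1}-J_{i,i+1}>0,\qquad J_{i,i-1}>0.$$

The three differences sum to $2\delta g$, where $g=\sum_iA_{i,i-1}$ has variance 3. Given $A$, they confine $(S_{12}-S_{23},S_{23}-S_{31})$ to a triangle of area $2\delta^2g_+^2$. By dominated convergence, the probability is asymptotic to

$$3\delta^2\int_0^\infty\phi^3=\frac{\sqrt3}{4\pi}\delta^2.$$

There are two orientations and four sign choices, up to a global sign.

**Type II:** $\emptyset\to\{1,2\}\to\{3\}$. The reverse order is impossible, since neuron 3 responds identically to $\emptyset$ and $\{3\}$. The conditions are

$$J_{12},J_{21},J_{13},J_{23}<0,\qquad J_{31}+J_{32}>0.$$

The last three confine $(S_{13},S_{23})$ to a triangle of area $2\delta^2(A_{31}+A_{32})_+^2$. The first two hold with probability tending to $1/2$. The probability is therefore asymptotic to $\delta^2/(2\pi)$. There are three choices of neuron 3 and four sign choices.

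Two of these variants can coexist only if all three entries of $S$ are $O(\delta\max|A_{ij}|)$, the maximum being over the triple. This has probability $O(\delta^3)$. The mean number of admissible triples is thus asymptotic to

$$\binom N3\frac{6+2\sqrt3}{\pi}\,\delta^2\to\frac{3+\sqrt3}{12\pi}c^2.$$

The event that a triple is admissible is independent of all triples sharing no edge with it. Two triples sharing an edge are both admissible with probability $O(\delta^3)$, because the second constrains at least one new entry of $S$.

The Chen–Stein bound [14] controls the total variation distance to the Poisson law by a constant times $\sum\mathbb P(E)\mathbb P(E')+\sum_{E\ne E'}\mathbb P(E\cap E')$, both sums being over dependent pairs. Here this is $O(N^4\delta^3)\to0$.

Finally, whp all couplings are at most $\log N$ in modulus, and the $O(N^3)$ linear forms above all exceed $N^{-4}$ in modulus. Every admissible triple is then a 3-motif with $\beta=5$. Applying Lemma 6 as in Section 3.4 proves Theorem 2(b).

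## 4. Discussion and conclusions

We have shown that, for Gaussian couplings, the period-two property is lost at an asymmetry that vanishes with $N$. The results have three further consequences.

- **Even lengths come first.** At $\epsilon=N^{-2}\log N$, each fixed even length $L\ge4$ occurs exponentially often, while each fixed odd length $L\ge3$ is absent, whp.
- **The mean does not detect the thresholds.** Let $\epsilon=N^{-a}$ with any fixed $a>0$. A given tuple realizes our design with polynomially small probability, so Lemma 6 with $\beta>a$ gives $\mathbb En_L\ge e^{N(\Sigma_1-o(1))}$. For $a>2$, nevertheless, $n_L=0$ whp.
- **Overlaps close to one matter.** The saddle points of [3] exclude overlap one between distinct times. For small $\eta$ they give $\Sigma_3\simeq20\eta^3/\pi^3$, well below $\Sigma_1\simeq\eta/\pi$. Our cycles have overlaps $1-O(1/N)$, and show that such values do not count all cycles of exact length $L$.

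We have not determined the threshold for odd $L\ge9$, or the exact typical complexity for even $L$. Below $\epsilon\asymp N^{-2}$, we exclude only lengths up to $\frac14\log_2N$. Our results give no information on basins of attraction.

## Appendix A. Proof of Lemma 4

Suppose instead that, for every active $i$, the configurations $\sigma(t)$ with $t\in T_i$ have a common restriction $z^i$ outside $\{i,i'\}$. We ignore the inactive neurons, which are constant.

Since $L$ is odd, the map $t\mapsto t+2$ visits all times. In this order the nonzero values of $d_i$ alternate in sign, so $|T_i|$ is even. The configurations of the cycle are distinct, so $|T_i|\in\{2,4\}$. Both values of $\sigma_i(t+1)$ occur on $T_i$, and $J_{ii}=0$. Hence, on configurations extending $z^i$, neuron $i$ copies $\sigma_{i'}$ with a fixed sign.

**Step 1: $z^i\neq z^{i'}$ for every pair.** Suppose they are equal. Put $w=(\sigma_i,\sigma_{i'})$ and $T=T_i\cup T_{i'}$. For $t\in T$ we have $w(t+1)=\pi(w(t))$, where $\pi(u,v)=(\pm v,\pm u)$ with fixed signs. Note that $\pi^4$ is the identity.

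Between consecutive elements $t,t'$ of $T$, the sequence $w$ has period two. An even gap would give $\sigma(t')=\sigma(t)$. So every gap is odd, and $w(t')=\pi(w(t))$. The distinct values $w(t)$, $t\in T$, thus form one orbit of $\pi$, and $|T|\in\{2,4\}$. Then $L$ is a sum of an even number of odd gaps, a contradiction.

**Step 2: $|T_i|=2$ for every $i$.** For active $j\notin\{i,i'\}$, we claim that

$$\sigma_i(t)\ne z^j_i\quad\Longrightarrow\quad\sigma_j(t-1)=\sigma_j(t+1)=z^i_j.\tag{A.1}$$

The hypothesis gives $t\notin T_j$, so $\sigma_j(t-1)=\sigma_j(t+1)$. If this value differed from $z^i_j$, then $t+1\notin T_i$ and $\sigma_i(t+2)=\sigma_i(t)$. Repeating the argument would make $\sigma_i$ constant. This proves (A.1).

By Step 1, choose $j$ with $z^i_j\ne z^{i'}_j$. Applying (A.1) to $i$ and $i'$ shows that $(\sigma_i,\sigma_{i'})$ never equals $(-z^j_i,-z^j_{i'})$. Hence $|T_i|\le3$, and so $|T_i|=2$.

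**Step 3: a contradiction.** By Step 2, the times at which $\sigma_i$ takes its rarer value form a set

$$B_i=\{p+1,p+3,\dots,p+2m-1\},\qquad T_i=\{p,p+2m\},\qquad2m<L.$$

This set contains no two consecutive times and is disjoint from $T_i$. Identify a configuration with the set of neurons taking their rarer value. The two configurations at the times $T_i$ are then $z^i$ and $z^i\cup\{i'\}$.

Suppose $k\in z^j$. By (A.1), both unit shifts of $\{t:\sigma_j(t)\ne z^k_j\}$ lie in $B_k$. That set therefore has fewer than $L/2$ elements, so it equals $B_j$. Thus

$$k\in z^j\quad\Longrightarrow\quad B_j\pm1\subset B_k\ \text{ and }\ |B_k|>|B_j|.\tag{A.2}$$

Choose $i$ with $|B_i|$ maximal. Then $z^i=\emptyset$, so Step 1 provides some $j\in z^{i'}$. The configurations $z^{i'}$ and $z^{i'}\cup\{i\}$ both occur. Hence $B_j\not\subset B_i$, and there is a time $t\in B_i\cap B_j$. By maximality, also $B_i\not\subset B_j$.

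We claim that $z^j=\emptyset$. Suppose $k\in z^j$. Then $|B_k|>|B_j|>|B_{i'}|$, so $k\ne i'$. Also $t+1\in B_k$, so $k\ne i$. Applying (A.1) to $k$ and $i$ at time $t+1$ gives $i\in z^k$. Two applications of (A.2) now give $B_j\subset B_i$, which is false.

The empty configuration occurs at a unique time, say 0, and this time lies in both $T_i$ and $T_j$. Each of $B_i,B_j$ therefore has the form $\pm\{1,3,\dots,2m-1\}$ with $2m<L$. For odd $L$, two such sets are nested or disjoint. We have excluded both possibilities. ∎

## Appendix B. Proof of Lemma 5

Rescale $J$ to unit variance and add independent diagonal entries with law $\mathcal N(0,1+\eta)$. Call the result $G$. In both remaining appendices, $\Sigma_1$ is evaluated at the current $\eta$, and estimates are uniform for $\eta$ in compact subsets of $(0,1]$.

Let $Z_\gamma$ count the $y$ with $y_i(Gy)_i\ge\gamma\sqrt N$ for all $i$. The row sums of an $n\times n$ principal block of $G$ are distributed as $\sqrt n(g_i+s)$, with independent $g_i\sim\mathcal N(0,1)$ and $s\sim\mathcal N(0,\eta/n)$. Since $(\log\Phi)''\ge-1$,

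$$\mathbb EZ_\gamma=2^N\mathbb E\,\Phi(s-\gamma)^N\ge\frac{e^{N\Sigma^\gamma}}{\sqrt2},\qquad\Sigma^\gamma=\max_s\Big[\log2\Phi(s-\gamma)-\frac{s^2}{2\eta}\Big].$$

### B.1 The second moment

For $0<\alpha<\pi/2$ and independent standard Gaussians $g,g'$, define

$$W(\alpha,s)=\mathbb P(g+s\ge|g'|\cot\alpha),\qquad\psi_\gamma(\alpha)=\max_s\Big[\log W\Big(\alpha,s-\frac\gamma{\sin\alpha}\Big)-\frac{s^2}{2\eta}\Big].$$

Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\log W$ is concave in $s$.

Take two configurations that agree on $U$ and disagree on $V$, with $|U|=aN$ and $a=\sin^2\alpha$. Change signs so that the first is all ones. Let $P_i$ and $Q_i$ be the sums of row $i$ over its own block and the other block. Both configurations are counted exactly when

$$P_i\ge|Q_i|+\gamma\sqrt N\quad\text{for all }i.$$

Let $\mathcal U_\gamma$ and $\mathcal V_\gamma$ be these conditions on the two blocks. Concavity of $\log W$ gives

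$$\mathbb P(\mathcal U_\gamma)=\mathbb E\,W(\alpha,s-\gamma/\sin\alpha)^{aN}\le e^{aN\psi_\gamma(\alpha)},$$

and similarly for $\mathcal V_\gamma$.

For $i\in U$ and $j\in V$ we have $\operatorname{Cov}(Q_i,Q_j)=\eta$. The two events are therefore independent given the standard Gaussian

$$\xi=(|U||V|)^{-1/2}\sum_{i\in U}Q_i.$$

The function $F_\gamma(\xi)=\mathbb P(\mathcal U_\gamma\mid\xi)$ is even and log-concave, so it is largest at zero. Changing $\xi$ by at most $1/N$ moves each $Q_i$, $i\in U$, by at most $N^{-1/2}$. Hence $F_\gamma(0)\le F_{\gamma-1/N}(\xi)$ for $|\xi|\le1/N$, which gives $F_\gamma(0)\le2N\,\mathbb P(\mathcal U_{\gamma-1/N})$.

The mean number of ordered pairs at this overlap is thus at most

$$2N\exp[N\Psi_{\gamma-1/N}(\alpha)],\tag{B.1}$$

where

$$\Psi_\gamma(\alpha)=\log2+a[\psi_\gamma(\alpha)-\log a]+(1-a)\big[\psi_\gamma(\tfrac\pi2-\alpha)-\log(1-a)\big].$$

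Since $W(\pi/4,s)=\Phi(s/\sqrt2)^2$, we have $\Psi_\gamma(\pi/4)=2\Sigma^\gamma$. Appendix C shows that, for some $c>0$,

$$\Psi_0(\alpha)\le2\Sigma_1-c(\alpha-\pi/4)^2.\tag{B.2}$$

Whp every robust configuration of $J$ is counted by $Z_{1/N}$. The pairs $y'=\pm y$ contribute only $2\mathbb EZ_{1/N}=e^{N(\Sigma_1+o(1))}$. So (B.1), (B.2) and Markov's inequality prove the second assertion of Lemma 5.

The function $\Psi_\gamma(\alpha)$ is jointly smooth and symmetric about $\alpha=\pi/4$. By (B.2), it is concave on a fixed neighbourhood of $\pi/4$ for all small $\gamma\ge0$. Outside that neighbourhood, $\Psi_\gamma\le\Psi_0<2\Sigma^\gamma$ for small $\gamma$. Its maximum is therefore $2\Sigma^\gamma$.

Fix a small $\gamma>0$. Since $\Sigma^{\gamma-1/N}=\Sigma^\gamma+O(1/N)$, we obtain $\mathbb EZ_\gamma^2=O(N^2)(\mathbb EZ_\gamma)^2$. By the Paley–Zygmund inequality, the event $\mathcal E=\{Z_\gamma\ge\frac12\mathbb EZ_\gamma\}$ has probability at least a constant times $N^{-2}$.

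### B.2 From polynomial probability to high probability

The covariance operator of $G$ has norm at most 2. By Gaussian concentration, whp $G$ lies within Frobenius distance $\log N$ of some $G^*\in\mathcal E$.

Call row $i$ *bad* if $\|G_i-G_i^*\|_2>\gamma/2$. There are $O(\log^2N)$ bad rows. On the other rows, every $y$ counted for $G^*$ satisfies $y_i(Gy)_i\ge\gamma\sqrt N/2$.

Let $G'$ be an independent copy of $G$, and put

$$\tilde G=\sqrt{1-\tau^2}\,G+\tau G',\qquad\tau=1/\log N.$$

This matrix has the same law as $G$. Condition on $G$ and fix one of these $y$. With probability $1-o(1)$, uniformly in $y$, both of the following hold:

- $y_i(\tilde Gy)_i\ge N^{1/3}$ on all good rows, by the Gaussian tail bound;
- $|(\tilde Gy)_i|\ge N^{1/3}$ on all bad rows, by the Gaussian density bound.

By Markov's inequality, whp at least half of the $y$ have both properties.

For each of these, reset $y_i$ to $\operatorname{sgn}(\tilde Gy)_i$ on the bad rows, and delete the diagonal of $\tilde G$. Whp all entries are at most $\log N$ in modulus, so each field changes by $O(\log^3N)$. The resulting configurations are robust, and the resetting is at most $2^{O(\log^2N)}$ to one. We obtain $e^{N(\Sigma^\gamma-o(1))}$ robust configurations. Taking $\gamma$ small proves the lemma. ∎

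## Appendix C. Proof of inequality (B.2)

In polar coordinates, $W(\alpha,s)=\frac\alpha\pi e^{K(\alpha,s)-s^2/2}$, where

$$K(\alpha,s)=\log\int_0^1\!\!\int_0^\infty re^{-r^2/2+sr\cos\alpha u}\,dr\,du.$$

Put $\kappa=1+1/\eta\ge2$ and $\chi(\alpha)=\max_s[K(\alpha,s)-\kappa s^2/2]$. Then $\psi_0=\log(\alpha/\pi)+\chi$ and $\chi(\pi/4)=2\Sigma_1$. Dropping the nonnegative relative entropy of Bernoulli$(a)$ with respect to Bernoulli$(2\alpha/\pi)$ gives

$$\Psi_0(\alpha)\le a\chi(\alpha)+(1-a)\chi(\pi/2-\alpha).\tag{C.1}$$

We will prove that

$$\chi'<0,\qquad\chi''\le-\lambda\chi',\qquad\lambda=3.9.\tag{C.2}$$

Let $s$ be the maximizer, and let $\langle\cdot\rangle$ denote averages under the normalized integrand of $K$. Set $X=r\cos\alpha u$ and $Y=ru\sin\alpha u$. Stationarity gives $\kappa s=\langle X\rangle>0$. Concavity of $\log W$ gives $\operatorname{Var}X\le1$.

**Bounds on $s$.** Integration by parts gives

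$$\langle r^2\mid u\rangle=2+s\cos(\alpha u)\langle r\mid u\rangle.\tag{C.3}$$

Hence $\kappa^2s^2\le\langle r^2\rangle=2+\kappa s^2$, so $s\le1$.

The density of $X$ on $(0,\infty)$ is proportional to $\phi(x-s)$ times the increasing function $2\Phi(x\tan\alpha)-1$. Thus $\langle X\rangle\ge s+\phi(s)/\Phi(s)$, that is, $s/\eta\ge\phi(s)/\Phi(s)$. This ratio exceeds $1/2$ for $s\le1/2$. In all cases, therefore, $\eta\le\min(1,2s)$.

**A bound on $\langle Y^2\rangle$.** Since $s\cos\alpha u\ge0$, we have $\langle r\mid u\rangle\ge\sqrt{\pi/2}$. By (C.3) and Cauchy–Schwarz,

$$\langle Y^2\mid u\rangle\le u\sin(\alpha u)\big(\sqrt{8/\pi}+\cos\alpha u\big)\langle Y\mid u\rangle\le u\sqrt{1+8/\pi}\,\langle Y\mid u\rangle.$$

The density of $u$, weighted by $Y$, is $u^2$ times a decreasing function. So $\langle uY\rangle\le\frac34\langle Y\rangle$, and $\langle Y^2\rangle\le1.413\langle Y\rangle$.

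**The differential inequality.** Write $m=\langle Y\rangle$ and $v^2=\operatorname{Var}Y$. Differentiation gives $\chi'=K_\alpha=-sm<0$, together with

$$K_{\alpha\alpha}\le s^2v^2,\qquad|K_{\alpha s}|\le m+sv,\qquad\kappa-K_{ss}\ge1/\eta.$$

Using $2msv\le\frac32s^2m^2+\frac23v^2$, we find

$$\chi''=K_{\alpha\alpha}+\frac{K_{\alpha s}^2}{\kappa-K_{ss}}\le\eta\big(1+\tfrac32s^2\big)m^2+\big(2s^2+\tfrac23\eta\big)v^2.$$

Both coefficients are at most $\frac{11}4s$. For $s\le1/2$, this follows from $\eta\le2s$. For $1/2\le s\le1$, use $\eta\le1$ and check the two endpoints by convexity. Hence $\chi''\le\frac{11}4s\langle Y^2\rangle\le3.9\,sm$, which proves (C.2).

**Conclusion.** Integrating (C.2) gives, for either sign of $t$,

$$\chi(\pi/4+t)\le2\Sigma_1+b(e^{-\lambda t}-1),\qquad b=|\chi'(\pi/4)|/\lambda>0.$$

By symmetry, take $\alpha=\pi/4+t$ with $t\ge0$. Then $a/(1-a)=\tan^2\alpha\ge e^{4t}$, and (C.1) gives

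$$\Psi_0(\alpha)-2\Sigma_1\le b(1-e^{-\lambda t})\big[(1-a)e^{\lambda t}-a\big]\le-\frac b2(1-e^{-\lambda t})(1-e^{-(4-\lambda)t}).$$

The right side is at most $-ct^2$ on $[0,\pi/4]$. ∎
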